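# Packet Reserves in Delay-Optimal Scheduling over Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter that sees its channel only through ACK/NACK feedback has two uses for a queued packet. The packet is data, and it is also a pilot whose energy has to be spent anyway. We ask whether packets should be held back for the second use, and how many. We consider a queue served at a controllable rate over a Gilbert-Elliott channel, and minimize the average of queue length plus transmission cost. We show that an optimal policy keeps a *reserve* of $r$ packets. Above the reserve it is a threshold policy in the belief. Within the reserve it releases packets one at a time, and only at intermediate beliefs. The level is exactly $r=\max\{\lceil G\rceil-1,0\}$, where $G$ is the amount by which the optimal cost would fall if acknowledged dummy transmissions were free. Suppose that the channel is positively correlated, and that at most $M_d\ge2$ packets are sent and at most $M_a$ arrive per slot. Then the largest possible reserve is exactly $M_d-2$, and it is of order $\min\{M_d,\sqrt{M_a}\}$ when both limits are prescribed. On such channels, the threshold theorem stated by Dutta, Saha, Singh and Shroff holds if $\min\{M_a,M_d\}=1$. On every one of them, it fails for suitable traffic and costs with $M_a=M_d=2$.

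**Index Terms**—Gilbert-Elliott channel, latency, partially observable Markov decision process, channel probing, threshold policy.

## I. Introduction

Millimeter-wave links suffer blockages that last for many slots, and continuous channel tracking is expensive. It is therefore attractive to infer the channel from the acknowledgements of data packets. Dutta, Saha, Singh and Shroff [1] model the resulting tradeoff between delay and energy as a partially observable Markov decision process (POMDP). Its state consists of the queue length and the belief that the channel is good, and its action is the number of packets to send. They state that, at each queue length, the optimal number of packets is non-decreasing in the belief.

In this model, sending one packet reveals as much about the channel as sending many. A transmitter that empties its queue must therefore either pay for dummy probes or meet the next burst of traffic with an outdated belief. It could instead keep a few packets and spend them as pilots during the quiet period. Is this ever worth the added delay, and how many packets should be kept? Two features make the question difficult:

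- The value of a pilot depends on the whole future policy, including the use of later pilots.
- A channel observation can be worth arbitrarily much when energy is expensive, so it is not clear that the reserve admits any bound independent of the costs.

### A. Our Contributions

- Section III shows that a *reserve policy* is optimal, for either sign of the channel correlation (Theorems 1 and 2). It also determines the reserve level from two optimal average costs (Theorem 3).
- Section IV bounds the reserve on positively correlated channels, uniformly in the costs and the channel parameters (Theorem 4). The bound $M_d-2$ is attained, and the order $\min\{M_d,\sqrt{M_a}\}$ cannot be improved (Theorem 5). In the extremal instances, a transmitter holding up to $M_d-2$ packets stays silent right after an ACK, and sends only after its belief has *fallen*.
- For positively correlated channels, we prove that threshold policies are optimal if $\min\{M_a,M_d\}=1$ (Corollary 1), a condition met by all the simulations in [1]. We also show that this fails already for $M_a=M_d=2$ (Theorem 6).

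### B. Related Literature

Delay-energy scheduling with an observed channel is classical [2]. There, a packet has no value as a pilot. Under ACK/NACK feedback, threshold rules for the choice between sending and waiting were obtained in [3], [4].

Laourine and Tong [5] and Abad, Ercetin and Gündüz [6] give the transmitter a separate sensing action, and find that sensing can be optimal on an intermediate interval of beliefs. We use their comparison of an affine action value with a concave one. Their transmitters always have data, so the question of a reserve does not arise. Dummy packets are used as channel probes by Li and Neely [7].

The closest work is [1]. We take from it the model, the concavity and monotonicity of the value function, and the ordering of the non-zero actions. The proof of its Proposition 3 compares transmission with a *lower bound* on the cost of silence, and then draws a conclusion about silence itself. Theorem 6 below shows that Theorems 1 and 2 of [1], which rest on this step, do not hold in the stated generality. To our knowledge, the reserve has not been studied before.

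*Notation:* We write $x^+=\max\{x,0\}$ and $\Delta F(q,b)=F(q,b)-F(q-1,b)$.

## II. Problem Formulation

### A. System Model

The channel state $s(t)\in\{0,1\}$ is a Markov chain with transition probabilities $p_{ij}$, stationary law $(\mu_0,\mu_1)$ and correlation $\rho=p_{11}-p_{01}$. The arrivals $A(t)\in\{0,\dots,M_a\}$ are i.i.d. and independent of the channel, with $p_i=\mathbb P(A=i)$ and mean $\lambda$.

In slot $t$ the transmitter attempts $u(t)\in\{0,\dots,M_d\}$ packets, and $D(t)=\min\{Q(t),u(t)s(t)\}$ are delivered. Thus
$$Q(t+1)=Q(t)-D(t)+A(t).$$
The transmitter observes $s(t)$ if and only if $u(t)\ge1$. As in the dynamic program of [1], $u(t)$ is chosen before $A(t)$ is seen. The cost of the slot is $C(t)=Q(t)+\kappa c(u(t))$, where $\kappa>0$.

**Assumption 1.** $c(0)=0$, and $c(u)-c(u-1)\ge c(1)>0$ for $u\ge1$.

**Assumption 2.** $p_0,p_{01},p_{11}\in(0,1)$, and $\lambda<M_d\mu_1$.

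Both assumptions hold throughout. The first covers every strictly increasing convex cost with $c(0)=0$. We put
$$K=\kappa c(1),\qquad M=\min\{M_a,M_d\}.$$
An action larger than $\max\{Q,1\}$ only adds cost, so we restrict to $u\le\max\{Q,1\}$. An attempt from an empty queue is called a *dummy*.

### B. POMDP Formulation

Let $b(t)$ be the conditional probability that $s(t)=1$. The next belief is $p_{11}$ after an ACK, $p_{01}$ after a NACK, and $\mathcal T(b)=bp_{11}+(1-b)p_{01}$ after silence. The optimal average cost is
$$\zeta^\star=\inf_\pi\ \limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}C(t).$$

We also use the *refunded system*, which differs only in that an acknowledged dummy costs nothing. Its optimal average cost is $\zeta^\circ$, and we define
$$G=\zeta^\star-\zeta^\circ\ge0 .$$

A system is *at level $y$* if it has just received an ACK that left $y$ packets, so that its next state is $(y+A,p_{11})$. A *cycle* runs from level $0$ to the next visit to level $0$.

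## III. Reserve Structure of Optimal Policy

**Definition 1.** A stationary policy $\pi$ is of *threshold type* if $\pi(q,\cdot)$ is non-decreasing for every $q$. It is a *reserve policy with level $r$* if:

- for $q\le r$, it sends one packet when $b$ lies in some (possibly empty) subinterval of $(0,1)$ depending on $q$, and is silent otherwise;
- for $q>r$, $\pi(q,\cdot)$ is non-decreasing and $1\le\pi(q,1)\le q-r$.

Thus $r$ is the number of packets that the policy would keep even if it knew the channel to be good.

### A. Discounted POMDP

Let $J$ be the optimal $\beta$-discounted cost of either system, and define
$$
\begin{aligned}
W(q,b)&=\beta\,\mathbb E J(q+A,b),\\
L(q,b)&=q+bW(q,p_{11})+(1-b)W(q,p_{01}),\\
I(q,b)&=W(q,\mathcal T(b))-bW(q,p_{11})-(1-b)W(q,p_{01}),\\
d(q)&=\Delta W(q,p_{11}),\qquad q\ge1 .
\end{aligned}
$$
Here $I$ is the value of observing the channel, and $d(q)$ is the value of delivering the $q$-th packet. Set $d(0)=0$ in the original system and $d(0)=K$ in the refunded system. The dynamic programming equation is $J=\min_u\tilde J$, where
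$$
\tilde J(q,b;0)=L+I,\qquad
\tilde J(q,b;u)=L+\kappa c(u)-b\sum_{j=0}^{u-1}d(q-j)\quad(u\ge1).\tag{1}
$$
An action attaining the minimum is called *minimizing*, and so is a stationary policy that uses only such actions.

Let $u$ be minimizing at $(z,b)$, with $z\ge1$. At $(z-1,b)$, use the same action if $u\le1$, and use $u-1$ otherwise. This gives
$$
\Delta J(z,b)\ge1+\begin{cases}
\Delta W(z,\mathcal T(b)),&u=0,\\
b\,d(z-1)+(1-b)\Delta W(z,p_{01}),&u=1,\\
K+(1-b)\Delta W(z,p_{01}),&u\ge2 .
\end{cases}\tag{2}
$$
Costs are non-negative and action sets are finite, so value iteration from zero converges to $J$. Each iteration preserves concavity in $b$, and by the comparison in (2) it preserves monotonicity in $q$. Hence $d\ge0$, and $I(q,\cdot)$ is concave, non-negative, and zero at $b=0$ and $b=1$.

**Theorem 1.** *Let $K/(1+K)<\beta<1$. In the original system, $r=\max\{q:d(q)<K\}$ is finite, and the policy that takes the largest minimizing action is a reserve policy with level $r$. Every minimizing action satisfies*
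$$u\le\max\{1,q-r\}.\tag{3}$$

*Proof:* We use two propositions, which hold in both systems.

**Proposition 1.** *For $q\ge1$, $d(q)\ge\beta\,(1+\min\{d(q-1),K\})$.*

*Proof.* Let $m=\inf\{\Delta J(z,b):z\ge q,\ b\in[0,1]\}$. Then $\Delta W(z,\cdot)\ge\beta m$ for $z\ge q$, so (2) gives
$$m\ge1+\min\{\beta m,\ d(q-1),\ K\}.$$
If the minimum is $\beta m$, then $m\ge1/(1-\beta)>1+K$. So in every case $m\ge1+\min\{d(q-1),K\}$. Finally, $d(q)\ge\beta m$. ∎

Write $B_u(b)=\tilde J(q,b;0)-\tilde J(q,b;u)$. By (1), this function is concave.

**Proposition 2.** *Suppose that $d(q)\ge K$ and that $u\ge1$ is minimizing at $(q,b)$. Then at every $b'>b$, the action $u$ is at least as good as every smaller action. If $B_u(b)>0$, then $B_u>0$ on $[b,1)$.*

*Proof.* For $1\le v<u$, the difference $B_u-B_v$ is non-decreasing, and it is non-negative at $b$. This settles the comparison with $v\ge1$. It also gives $B_u(1)\ge B_1(1)=d(q)-K\ge0$. Since $B_u(b)\ge0$, the remaining claims follow from concavity. ∎

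The map $x\mapsto\beta(1+x)$ has its fixed point above $K$. By Proposition 1, $d$ therefore reaches $K$ at a finite $q$ and never drops below $K$ afterwards. Hence $d(q)<K$ exactly when $q\le r$.

If $u\ge2$ and $u>q-r$, then $d(q-u+1)<K$, so $u-1$ is strictly better than $u$. This proves (3). For $q\le r$, only the actions $0$ and $1$ remain. Since $B_1$ is concave and negative at both $0$ and $1$, the set $\{B_1\ge0\}$ is a subinterval of $(0,1)$. For $q>r$, apply Proposition 2 and $B_1(1)\ge0$. ∎

### B. Optimal Policy for the Average Cost Problem

By Lemma 1 in the Appendix, along some sequence $\beta\to1$, the functions $J$ minus suitable constants converge to a solution $h$ of
$$\zeta+h(q,b)=\min_u\tilde h(q,b;u).\tag{4}$$
Here $\zeta$ is $\zeta^\star$ or $\zeta^\circ$, and $\tilde h$ is given by (1) with $W(q,b)=\mathbb Eh(q+A,b)$. From now on, $W,L,I,d,r,B_u$ and the word "minimizing" refer to (4).

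**Theorem 2.** *The conclusions of Theorem 1 hold for (4). In particular, a reserve policy is optimal for the average cost.*

*Proof:* In the limit, Proposition 1 becomes
$$d(q)\ge1+\min\{d(q-1),K\}.\tag{5}$$
Concavity and monotonicity also pass to the limit. Inequality (2), Proposition 2 and the rest of the proof of Theorem 1 then apply to $h$ without change. Minimizing policies are optimal by Lemma 1. ∎

By (5), the refunded system has $d(q)\ge K$ for every $q$. We need one more structural fact.

**Proposition 3.** *Let $\rho\ge0$. In either system, if $q\ge1$ and $d(q)\ge K$, then silence is not minimizing at $(q,p_{11})$.*

*Proof.* Suppose it is. By Proposition 2, silence is then minimizing at $(q,b)$ for all $b\le p_{11}$. These beliefs form a set that is closed under all updates. Let $m=\inf\{\Delta h(z,b):z\ge q,\ b\le p_{11}\}$. Applying (2), with $u=0$ when $z=q$, gives
$$m\ge1+\min\{m,\ K+p_{10}m\}.$$
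Hence $p_{11}m\ge1+K$. But then $B_1(p_{11})\ge p_{11}d(q)-K>0$, a contradiction. ∎

### C. Computing the Reserve Level

**Theorem 3.** *For $q\ge1$, we have $q\le r$ if and only if $q<G$. That is,*
$$r=(\lceil G\rceil-1)^+ .$$
*Moreover, $K-d(q)\ge G-q$ for $1\le q\le r$.*

*Proof:* Consider any rule for running one cycle, with finite mean length $\bar T$. Let $\bar C$ be its mean cost without refund, and let $\alpha$ be the probability that it ends with a dummy. Only the last slot of a cycle can contain an acknowledged dummy. Applying Lemma 3 to the two systems gives
$$\bar C\ge\zeta^\star\bar T,\qquad \bar C-\alpha K\ge\zeta^\circ\bar T.\tag{6}$$

Now start the original system at level $q$ and apply the rule to $Q-q$, sending a real packet in place of each dummy. The run ends at level $q-1$ with probability $\alpha$, and at level $q$ otherwise. By Lemma 3,
$$\alpha\,d(q)\le\bar C+(q-\zeta^\star)\bar T.\tag{7}$$

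Suppose that $q<G$. Take as the rule a minimizing policy of the refunded system, for which $\bar T<\infty$ by Lemma 2. The second inequality in (6) is then an equality, and (7) gives $\alpha(K-d(q))\ge(G-q)\bar T$. Since $\alpha\le1\le\bar T$, we obtain $K-d(q)\ge G-q>0$. So $q\le r$.

Conversely, suppose that $q\le r$. Run a minimizing policy of the original system from level $q$ until an ACK leaves at most $q$ packets. By (3) and Lemma 2, this is a shifted cycle rule with $\bar T<\infty$, and for it (7) is an equality. The first inequality in (6) gives $\alpha d(q)\ge q\bar T$, so $\alpha>0$. The second gives $(G-q)\bar T\ge\alpha(K-d(q))>0$. ∎

## IV. Size of the Reserve

### A. Upper Bounds

**Theorem 4.** *Let $\rho\ge0$. Then*

*(a) $G\le M-1$, with strict inequality if $M\ge2$;*

*(b) $G\le\lambda$;*

*(c) $G\le2\sqrt{M_a/e}+3$.*

*Consequently $r\le\min\{(M-2)^+,\ \lambda,\ 2\sqrt{M_a/e}+3\}$.*

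*Proof:* Suppose first that, in the refunded system, silence is minimizing at $(0,b)$ for all $b\le p_{11}$. Then some minimizing cycle rule has $\alpha=0$, and (6) gives $G=0$. Otherwise, Propositions 2 and 3 show that a minimizing policy of the refunded system *attempts in the slot after every ACK*. We assume this from now on.

We run a *virtual* refunded system under this policy on the true channel, and let the real transmitter follow it without dummies. Virtual quantities carry the superscript $\circ$. Both systems start just after an ACK, the virtual one at level $0$.

The virtual system has two modes. In *direct* mode it receives the batch $A(t-1)$ in slot $t$, as the real system does. In *delayed* mode this batch is withheld from it until slot $t+1$. Let $P(t)$ be the number of withheld packets. The *lag* $\ell=Q-Q^\circ-P$ changes only through deliveries.

Fix an integer $R\ge0$, and let $t_0$ be the time of the last real attempt. The real transmitter attempts in slot $t$ if and only if $Q(t)>0$ and there is a virtual attempt in $(t_0,t]$.

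- If the first such virtual attempt is before $t$, it sends one packet. We call this a *restart*.
- Otherwise it sends $u=\max\{1,\ \ell+\min\{u^\circ,Q^\circ\}-R\}$ packets. This is the least positive number that keeps $\ell\le R$ after an ACK.

When $\ell\le R$, the second rule gives $u\le\min\{u^\circ,Q\}$.

A virtual attempt that the real transmitter does not join has $Q=0$, and so leaves $\ell\le0$. At a restart we have $Q(t-1)=0$, so $Q(t)=A(t-1)\le Q^\circ+P$. A restart therefore leaves $\ell\le0$ if it fails or if the mode is delayed. Otherwise it leaves
$$\ell\le A(t-1)-1-(A(t-1)-M_d)^+\le M-1 .$$
Thus *the bound $\ell\le R$ is preserved if $R\ge M-1$, or if no restart occurs in direct mode*.

Define the wasted energy $\xi=\kappa c(u)-Kus$. By Assumption 1, it is non-negative and non-decreasing in $u$. In both systems the cost of a slot equals $Q+\xi+KD$. Hence, in a fixed mode, $Q^\circ+\xi^\circ$ has average $\zeta^\circ-K\lambda$.

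**Proposition 4.** *Suppose that $\ell\le R$ always, and that the mode changes only after real attempts, as a function of the past. Then*
$$\zeta^\star-K\lambda\le\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(Q^\circ+\xi^\circ+P+\ell\big)(t).\tag{8}$$

*Proof.* The time and size of the first virtual attempt after $t_0$ are determined by the arrivals and by the channel states up to $t_0$. So the real policy can be implemented if each attempt reveals all earlier channel states. By Lemma 1, its average cost is at least $\zeta^\star$.

We charge the waste of a real attempt at time $t$ to the virtual attempts in $(t_0,t]$. These intervals are disjoint. If the attempt is not a restart, then $u\le u^\circ$, so $\xi(t)\le\xi^\circ(t)$. A restart wastes $K$ if $s(t)=0$, and nothing otherwise. The virtual system keeps attempting until its first NACK. So if $s(t)=0$, it has had a NACK in $(t_0,t]$, which wasted at least $K$.

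Hence the cumulative real waste never exceeds the virtual one. Since $Q=Q^\circ+P+\ell$ and the delivery rate is at most $\lambda$, (8) follows. ∎

*Part (a).* Use direct mode throughout, with $R=M-1$ and initial lag $0$. Then (8) gives $G\le M-1$. After each virtual cycle, with probability $(p_0p_{11})^M$, the next $M$ slots are good and bring no arrivals. In the last of them $\ell=0$. So $\ell=0$ during a positive fraction of time, and the inequality is strict when $M\ge2$.

*Part (b).* Use delayed mode throughout, with $R=0$ and initial lag $0$. The average of $P$ is $\lambda$.

*Part (c).* By (b) we may assume $\lambda>1$. Then the equation $\sigma=\mathbb E\sigma^A$ has a root $\sigma\in(0,1)$. We now use delayed mode only when the lag has run out.

**Proposition 5.** *For every integer $R\ge2$, $G\le R+\lambda\sigma^{R-1}$.*

*Proof.* Call a virtual cycle *loaded* if the virtual system receives packets in its first slot, and *unloaded* otherwise. Loaded cycles contain no dummies. We divide time into frames. Let $\ell_j$ be the lag at the start of frame $j$, with $\ell_1=R$.

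- If $\ell_j\ge1$, use direct mode until the end of the first unloaded cycle.
- If $\ell_j=0$, use delayed mode until the first end of a cycle at which $P=0$.

Each frame ends with no virtual or withheld packets, so $\ell_j\ge0$ is the real backlog at that point.

While $\ell\ge1$, the real queue is non-empty, every virtual attempt is joined, and $\ell$ can fall only at an acknowledged virtual dummy, where it falls by one. In a direct frame, such a dummy can occur only in the last slot. Hence there are no restarts in direct mode, and $\ell\le R$ always. At a change of mode, the real queue is non-empty in the last slot of the frame, so the real transmitter attempts in that slot. Proposition 4 therefore applies.

A direct frame consists of a geometric number of loaded cycles followed by one unloaded cycle. A delayed frame starts with an unloaded cycle, because its first batch is withheld. At the end of each of its cycles, the withheld batch is independent of the virtual history. The frame therefore stops with probability $p_0$, and otherwise continues with a loaded cycle. In law, the two kinds of frame differ only in the order of their cycles.

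It follows that the triples consisting of a frame's length, its number of arrivals and its sum of $Q^\circ+\xi^\circ$ are i.i.d., with a law that does not depend on the mode. In particular, $Q^\circ+\xi^\circ$ still has average $\zeta^\circ-K\lambda$. Let $\bar F<\infty$ be the mean frame length. By Wald's identity, a frame has $\lambda\bar F$ arrivals on average.

Let $S_j$ be the number of arrivals in frame $j$ minus its length. The process $\sigma^{\sum_t(A(t)-1)}$ is a non-negative martingale. Stopping it at the end of a direct frame gives $\mathbb E\sigma^{S_j}\le1$.

If the real system delivers at most one packet in each slot of frame $j$, then $\ell_{j+1}\ge\ell_j+S_j$. If it delivers two or more in some slot, then $\ell=R$ after that slot. In that case $\ell\ge R-1$ for the rest of the frame, which contains at most one acknowledged virtual dummy. Therefore
$$\ell_{j+1}\ge\min\{R-1,\ \ell_j+S_j\}.$$
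So $\ell_j=0$ forces $S_{j-1}+\dots+S_{j-k}\le-(R-1)$ for some $k$. As in Kingman's bound [8], the maximal inequality for non-negative supermartingales gives $\mathbb P(\ell_j=0)\le\sigma^{R-1}$.

The sum of $P$ over a delayed frame is its number of arrivals. Its expected sum over the first $j$ frames is thus at most $j\lambda\bar F\sigma^{R-1}$. Since $P$ is bounded and these frames have total length $j\bar F+o(j)$ in $L^1$, the time average of $P$ is at most $\lambda\sigma^{R-1}$. Now apply (8). ∎

Put $y=M_a(1-\sigma)$. Convexity of $a\mapsto\sigma^a$ gives $1-\sigma\ge(\lambda/M_a)(1-\sigma^{M_a})$, and so $\lambda\le y/(1-e^{-y})\le1+y$. Hence
$$\lambda\sigma^{R-1}\le1+M_a(1-\sigma)e^{-(1-\sigma)(R-1)}\le1+\frac{M_a}{e(R-1)}.$$
Taking $R=1+\lceil\sqrt{M_a/e}\,\rceil$ proves (c). The bound on $r$ follows from Theorem 3. ∎

**Corollary 1.** *If $\rho\ge0$ and $M=1$, a policy of threshold type is optimal for the average cost.*

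*Proof:* Here $r=0$, so by Theorem 2 it suffices to show that silence is always minimizing at $q=0$. For $z\le M_a$, only the actions $0$ and $1$ are available. By (1), $\zeta^\star+h(z,\cdot)$ then lies between the affine functions $\tilde h(z,\cdot\,;1)-K$ and $\tilde h(z,\cdot\,;1)$. This gives $I(0,\cdot)\le K$. ∎

### B. Tightness

The next instances have large bursts, heavy load, and blockages that are rare but costly. A transmitter with an outdated belief must start a burst cautiously, and then stays about $M_d-1$ packets behind for a whole busy period.

Fix integers $M\ge3$ and $n\ge7$, and set
$$M_d=M,\quad M_a=N=n^4M^2,\quad\lambda=(1-1/n)M,\quad w=n^2M.$$
Let $A=N$ with probability $\epsilon=\lambda/N$, and $A=0$ otherwise. Take
$$c(u)=u,\qquad\kappa=K,\qquad p_{10}=w/K,\qquad p_{01}=K^{-1/3}.$$
As $K\to\infty$ we have $\mu_1\to1$ and $\rho\to1$, so the assumptions hold for large $K$.

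**Theorem 5.** *For all large $K$, these instances have $G\ge(1-5/n)(M-1)$. Moreover, for every integer $q$ with $1\le q\le(1-6/n)(M-1)$, every minimizing policy is silent in the recurrent state $(q,p_{11})$, and transmits in some recurrent state $(q,b)$ with $b<p_{11}$.*

Taking $n\ge6(M-1)$ gives $r=M_d-2$. Taking $n=12$ gives $r\ge\lfloor(M-1)/2\rfloor$ with $M_a=12^4M^2$. Together with Theorem 4, this shows that the largest value of $1+r$ under given limits $M_a,M_d$, with $\rho\ge0$, is $\Theta(\min\{M_d,\sqrt{M_a}\})$.

*Proof:* All limits are taken as $K\to\infty$, with $M$ and $n$ fixed.

*Step 1: an identity.* In any stationary regime with $\mathbb EQ<\infty$, the increments of $Q$ and $Q^2$ are integrable and so have mean zero. Expanding them gives $\mathbb ED=\lambda$ and
$$\mathbb EQ=Q_0+\mathbb E[V(Q-D/2)],\qquad V=n(1-D/M),\tag{9}$$
where $Q_0=(\mathbb EA^2+M\lambda-2\lambda^2)/(2(M-\lambda))$. Note that $0\le V\le n$ and $\mathbb EV=1$.

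*Step 2: the refunded system.* Attempt in the slot after each ACK, and $m=\lceil K^{2/5}\rceil$ slots after each NACK. Send $M$ packets if $Q>0$, and a dummy otherwise. Starting from zero, $Q$ stays a multiple of $M$.

A retry succeeds with probability $b_m=\mu_1(1-\rho^m)\to1$. The ACK process is driven by a finite Markov chain independent of the arrivals, and its rate tends to $1$. So there is a stationary regime with $\mathbb EQ<\infty$.

A run of slots without ACK starts with probability $p_{10}$ after each ACK. Its length $\Lambda$ is $m$ times a geometric variable with parameter $b_m$. Outside these runs $V(Q-D/2)=0$. Therefore
$$\mathbb E[V(Q-D/2)]\le np_{10}\big(\mathbb EQ\,\mathbb E\Lambda+\lambda\mathbb E\Lambda^2\big)=o(1)(1+\mathbb EQ),$$
and (9) gives $\mathbb EQ=Q_0+o(1)$.

Since $\mathbb P(D=0)=1/n$, we have $\mathbb E[us]\le\lambda+1/n$. Slots that follow an ACK thus waste at most $(w/p_{11})(\lambda+1/n)$ on average. Failed retries waste at most $KMp_{10}(1-b_m)/b_m=o(1)$. Hence
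$$\zeta^\circ\le K\lambda+Q_0+w\lambda+nM+o(1).\tag{10}$$

*Step 3: energy in the original system.* Take the stationary regime of a minimizing policy, which exists by Lemma 2. In it,
$$\zeta^\star=K\lambda+\mathbb EQ+K\,\mathbb E[u-D].$$
By (10) and Theorem 4, the last two terms stay bounded. In particular, attempts with $D=0$ have probability $o(1)$.

Let $k(t)\ge1$ be the time since the last attempt before $t$. Then $1-b\ge\mu_0(1-\rho^k)$, that is,
$$K(1-b)\ge w_k:=w(1+\rho+\dots+\rho^{k-1}).$$
So $K\mathbb E[u-D]\ge\mathbb E[w_ku]$. Summing over the gaps between attempts gives $\mathbb E[w_k;u\ge1]=w\,\mathbb E\rho^{k-1}$.

If $k\ge j$, the queue contains the last $j$ batches. Since $\mathbb EQ$ is bounded, $k$ is tight, and so $\mathbb E\rho^{k-1}\to1$. Also $\mathbb E(D-1)^+=\lambda-1+\mathbb P(D=0)$. Put $w'=w_{n^3+1}-w$, which tends to $nN/M$. Using $u\ge\mathbf 1_{u\ge1}+(D-1)^+$, we obtain
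$$K\mathbb E[u-D]\ge w\lambda+w\,\mathbb P(D=0)+w'\,\mathbb E[(D-1)^+;k>n^3]-o(1).$$

Note that $w\,\mathbb P(D=0)-nM=-nM\,\mathbb E[V;D\ge1]$. Let $Y=Q-D$ and $g=(1-3/n)(M-1)$. Combining the last display with (9) and (10) gives $G\ge g+\mathbb E\Phi-o(1)$, where
$$\Phi=V\,(Y-g-nM\mathbf 1_{D\ge1})+w'(D-1)^+\mathbf 1_{k>n^3}.$$

*Step 4: the mean of $\Phi$.* Let $H=(n+1)M$ and $\nu=\mathbb P(Y<M)$. For $x\in\{M,H\}$, the process $\min\{Y,x\}$ rises only when a burst finds $Y<x$, and then by at most $x$. Because $N-M\ge H$, it falls by at least one in every slot with $D\ge1$ and $Y<x$. Therefore
$$\mathbb P(D\ge1,\ Y<x)\le x\epsilon\,\mathbb P(Y<x).\tag{11}$$

The function $\Phi$ can be negative only on the following two events.

- On $\{D=0,\ Y<M\}$ we have $\Phi\ge-ng$. The contribution is at least $-ng\nu$.
- On $\{D\ge1,\ Y<H\}$ we have $\Phi\ge-nH$. By (11), the contribution is at least $-nH^2\epsilon$.

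Call slot $t$ *cold* if $Y(t-1)<M$, $k(t)>n^3$ and $A(t-1)=N$. If $Y(t-1)<M$ and $k(t)\le n^3$, then one of the last $n^3$ slots had an attempt that left fewer than $M$ packets. By (11), this has probability at most $n^3M\epsilon\nu+o(1)\le\nu/n+o(1)$. Since $A(t-1)$ is independent of $(Y(t-1),k(t))$, a slot is cold with probability at least $\epsilon\nu(1-1/n)-o(1)$.

In a cold slot, $Y-g-nM\ge N-M-H\ge(1-1/n)N$. Also $(M-D)+(D-1)^+\ge M-1$. So for large $K$,
$$\Phi\ge(M-1)(1-1/n)\,nN/M .$$
Cold slots thus contribute at least $n\nu(M-1)(1-1/n)^3-o(1)\ge ng\nu-o(1)$, which cancels the first negative term. Finally,
$$nH^2\epsilon\le M(n+1)^2/n^3<2(M-1)/n .$$
Hence $G\ge(1-5/n)(M-1)$ for large $K$.

*Step 5: silence after an ACK.* Let $q$ be as in the statement. By Theorem 3, $q\le r$ and $K-d(q)\ge(M-1)/n$. By (3), the only alternative to silence at $(q,p_{11})$ is $u=1$. Suppose that it is minimizing. Then
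$$I(q,p_{11})\ge p_{10}K+p_{11}(K-d(q)).\tag{12}$$

For $z\in\{q,q+N\}$, choose a minimizing action $u_z\ge1$ at $(z,p_{11})$. We take $u_q=1$, and $u_{q+N}$ exists by Proposition 3. The affine function $\tilde h(z,\cdot\,;u_z)$ dominates $\zeta^\star+h(z,\cdot)$, with equality at $p_{11}$.

At $p_{01}$ the excess is at most $Ku_z$. Indeed, by (1), a smaller action saves at most $Ku_z$. A larger action saves nothing, because its advantage over $u_z$ is non-decreasing in $b$ and is non-positive at $p_{11}$. Averaging over $z=q+A$ gives
$$I(q,p_{11})\le p_{10}K\,(1+\epsilon(M-1)).$$
With (12), this gives $p_{11}/n\le w\epsilon\le n^{-2}$, which is false for large $K$.

Lastly, by (3), a cycle in which a burst arrives must descend through the levels $r,r-1,\dots,0$. It can pass below $q$ only by an attempt at queue length $q$. As $p_0>0$, the state $(q,p_{11})$ is recurrent, and so is a state $(q,b)$ in which the policy transmits. All beliefs in a cycle are at most $p_{11}$, so $b<p_{11}$. ∎

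### C. Failure of Threshold Policies with Two Packets

The channels of Theorem 5 are extreme. The next result shows that threshold policies can fail on any positively correlated channel, under all the assumptions of [1].

**Theorem 6.** *Let $0<p_{01}<p_{11}<1$, and fix $\theta\in(\rho p_{10},\rho\mu_0)$. Take*
$$M_a=M_d=2,\quad p_1=p_2=\epsilon,\quad\kappa=1,\quad c(1)=\theta\epsilon,\quad c(2)=1+\theta\epsilon .$$
*For all small $\epsilon>0$, no policy of threshold type is optimal for the average cost.*

The interval for $\theta$ is non-empty, since $p_{10}=(1-\rho)\mu_0$.

*Proof:* From level $1$, the mean number of slots up to and including the first good one is $1/\mu_1$. So Lemma 2 gives $d(1)\ge1/\mu_1$. Apply Lemma 3 to the policy that sends one packet per slot until the queue empties. This bounds $d(1)$ by the expected sum of $Q+K$ over that period. Coupling the arrivals monotonically in $\epsilon$, dominated convergence shows that this sum tends to $1/\mu_1$. Hence $d(1)\to1/\mu_1$ as $\epsilon\to0$.

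By (5), $d(z)\ge1$ for $z\ge1$. So once $K=\theta\epsilon<p_{01}$, silence is not minimizing when $z\ge1$ and $b\ge p_{01}$. Put
$$\psi(b)=(b\,d(1)-1)^+,\qquad\varphi(b)=\min\{I(0,b),K\}.$$
On $[p_{01},p_{11}]$, the functions $h(0,\cdot)-\varphi$, $h(1,\cdot)$ and $h(2,\cdot)+\psi$ are affine by (1). Therefore
$$I(0,b)=\epsilon\chi(b)+p_0\big[\varphi(\mathcal T(b))-b\varphi(p_{11})-(1-b)\varphi(p_{01})\big],\tag{13}$$
where $\chi(b)=b\psi(p_{11})+(1-b)\psi(p_{01})-\psi(\mathcal T(b))$. Since $d(1)\to1/\mu_1$,
$$\chi(\mu_1)\to\rho\mu_0,\qquad\chi(p_{11})\to\rho p_{10},\qquad\chi(p_{01})\to\rho p_{10}.$$

The function $\varphi$ is concave, so (13) gives $I(0,\cdot)\ge\epsilon\chi$. For small $\epsilon$ we thus have $I(0,\mu_1)>K$ and $\varphi(p_{01})\ge\epsilon\chi(p_{01})$.

If $I(0,p_{11})\ge K$, then $\varphi(p_{11})=K$, and (13) yields
$$\theta\le\chi(p_{11})+p_{10}(\theta-\chi(p_{01})).$$
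In the limit this says $\theta\le\rho p_{10}$, which is false. By continuity of $I(0,\cdot)$ at $\mu_1$, we conclude that for small $\epsilon$ and large $j$,
$$I(0,p_{11})<K<I(0,\mathcal T^j(p_{11})).\tag{14}$$

By Lemma 4, an optimal stationary policy has a recurrent class on which it uses only minimizing actions. By Lemma 2 and $p_0>0$, this class contains $(0,p_{11})$, where the policy is silent. The queue can stay empty for arbitrarily long, so by (14) the policy transmits at $(0,\mathcal T^j(p_{11}))$ for some $j\ge1$. Since $\mathcal T^j(p_{11})<p_{11}$, it is not of threshold type. ∎

The inequalities in (14) are strict, so they also hold for a sequence of discount factors tending to $1$. Threshold policies therefore fail in the discounted problem as well.

## V. Conclusion

When traffic is bursty and the rate can be chosen, an optimal transmitter may keep packets as pilots. The size of this reserve is determined by the gain from free acknowledged dummies, and belief thresholds describe the optimal policy above it. On positively correlated channels, the largest possible reserve is $M_d-2$ for $M_d\ge2$, and it grows only as the square root of the burst size. We have not determined the best constant in the square-root bound. For negatively correlated channels, Theorems 1–3 hold, but we have not proved an analogue of Theorem 4.

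## Appendix: Auxiliary Results Used in Sections III and IV

These lemmas hold in both systems. The first uses the vanishing discount method of [9].

**Lemma 1.** *There are constants $m_\beta$ and a sequence $\beta\to1$ along which $J-m_\beta\to h$ pointwise and $(1-\beta)m_\beta\to\zeta$. The limits solve (4), and $0\le J-m_\beta\le\Gamma(q)$ for a finite function $\Gamma$ independent of $\beta$. Minimizing policies have average cost $\zeta$. No policy has a smaller average cost, even if each attempt reveals all earlier channel states.*

*Proof:* Consider the policy $u=\min\{M_d,\max\{Q,1\}\}$. The process $Q-M_ds/(1-\rho)$ has bounded increments, and its drift is $\lambda-M_d\mu_1<0$ when $Q\ge M_d$. Its square therefore has drift at most a constant minus a positive multiple of $Q$. By the Foster–Lyapunov criterion [10], the expected cost of reaching some fixed finite set of pairs $(Q,s)$ is finite.

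From that set, each of the pairs $(0,0)$ and $(0,1)$ is reached within a bounded time with probability bounded below. Hence $J(q,b)\le\Gamma(q)+m_\beta$, where
$$m_\beta=\min\{W(0,p_{01}),W(0,p_{11})\}.$$
On the other hand, monotonicity and (1) give $J(q,b)\ge J(0,b)\ge L(0,b)\ge m_\beta$. Also $m_\beta\le\beta(m_\beta+\max_{q\le M_a}\Gamma(q))$, so $(1-\beta)m_\beta$ is bounded.

Uniformly bounded concave functions on $[0,1]$ have a pointwise convergent subsequence. A diagonal argument gives $h$ and $\zeta$, and (4) follows because all sums are finite. Since $h\ge0$, summing (4) shows that a minimizing policy has average cost at most $\zeta$. By the Abelian theorem, every policy has average cost at least $\lim(1-\beta)J=\zeta$.

Finally, given the channel state at the last attempt, the earlier states are independent of the later ones. Revealing them does not change the transition law of $(Q,b)$. So $J$ remains a lower bound on the discounted cost. ∎

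**Lemma 2.** *Start from $(z,b)$ with $z\ge1$, and use minimizing actions. The expected number of slots until level $0$ is reached is at most $\Delta h(z,b)$. In particular, cycles have finite mean length.*

*Proof:* Let $u$ be the action at $(z,b)$, and compare it with the action $\min\{u,\max\{z-1,1\}\}$ at $(z-1,b)$. If $X'$ is the next state, this gives
$$\Delta h(z,b)\ge1+\mathbb E[\Delta h(X');\ \text{level $0$ is not reached in this slot}].$$
Iterate this inequality and use $\Delta h\ge0$. A cycle lasts at most a geometric wait for the first arrival, plus the time needed to empty from some $z\le M_a$. ∎

**Lemma 3.** *Let $X=(Q,b)$. For any policy, and any stopping time $\tau$ with $\mathbb E\tau<\infty$ and $Q(\tau)$ bounded,*
$$h(X(0))\le\mathbb E\Big[\sum_{t<\tau}(C(t)-\zeta)+h(X(\tau))\Big].$$
*Equality holds if the policy is minimizing.*

*Proof:* We have $J(X(0))\le\mathbb E[\sum_{t<\tau}\beta^tC(t)+\beta^\tau J(X(\tau))]$. Subtract $m_\beta$ and let $\beta\to1$, using monotone and dominated convergence. For a minimizing policy, (4) gives equality with $\min\{\tau,j\}$ in place of $\tau$. Letting $j\to\infty$ and using $h\ge0$, Fatou's lemma gives the reverse inequality. ∎

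**Lemma 4.** *If a stationary policy has average cost $\zeta$ from some initial state, then it has a positive recurrent class on which all its actions are minimizing.*

*Proof:* The reachable states have the form $(q,\mathcal T^j(b'))$, where $b'\in\{b(0),p_{01},p_{11}\}$ and $j$ counts the most recent silent slots. After $j$ silent slots, the queue contains the last $j$ batches. Finite average cost therefore makes the time-averaged laws tight on this countable set.

Any limit point is an invariant law, and its mean cost is at most $\zeta$ by Fatou's lemma. So some positive recurrent class has average cost at most $\zeta$.

Let $x$ be a state in that class, with action $u$ and return time $\tau$. Applying Lemma 3 after the first step gives
$$\tilde h(x;u)-\zeta\le\mathbb E\sum_{t<\tau}(C(t)-\zeta)+h(x)\le h(x).$$
By (4), $u$ is minimizing. ∎
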